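\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Optimal Bounds on the Normalized Curvature\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a network's input gradients is governed by its normalized curvature $\|\nabla^2 f\|/(\|\nabla f\|+\eps)$. Srinivas, Matoba, Lakkaraju and Fleuret stated a data-free bound on this ratio, in the form of a sum over layers weighted by their widths. We show that this bound fails as stated, and that no bound valid at every input can grow more slowly than $1/\eps$.

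We then prove an exponentially smaller bound that holds at most inputs. Take any softplus network and any input, and add Gaussian noise to the input. With high probability, the normalized curvature is $O(\log^{3/2}(1/\eps))$ on a whole ball around the resulting point, and its mean at that point is $O(\log^{5/2}(1/\eps))$. The weights enter only through layer norms. The width factors disappear, the sum over layers becomes a maximum, and nothing depends on the input dimension.

Both exponents are optimal. More precisely, we determine the worst-case tail and mean up to absolute constants, jointly in $\eps$, the noise level, the dimension and the layer constants. As a consequence, gradients are stable in relative terms against every small adversarial perturbation of most inputs.
\end{abstract}

\section{Introduction}

The input gradient of a neural network is used to explain its predictions and to estimate its robustness. Both uses assume that the gradient changes little under a small change of the input, and in trained networks this can fail badly \cite{ghorbani}. The change that matters is relative. A saliency map is read after rescaling, and a short gradient can be reversed by a change that is tiny in absolute terms.

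\citet{srinivas} captured this with the \emph{normalized curvature}
\[
\C_f(x)=\frac{\|\nabla^2 f(x)\|}{\|\nabla f(x)\|+\eps},
\]
where $\eps>0$ is a small constant. Their main theorem asserts that a composition $f=f_L\circ\dots\circ f_1$ of layers of widths $n_i$ satisfies
\begin{equation}\label{eq:old}
\C_f(x)\le\sum_{i=1}^L n_i\,\sup\C_{f_i}\prod_{j\le i}\sup\|\nabla f_j\|.
\end{equation}
This motivates their low-curvature neural networks (LCNNs), in which activation curvatures and layer norms are kept small. The later bounds that we know of concern the unnormalized Hessian, and give order $1/\eps$ when applied to $\C_f$. The difficulty lies in the denominator: layer norms give no lower bound on the gradient, because neurons can cancel. Indeed, two cancelling neurons already violate \eqref{eq:old}.

In this paper we show that layer norms do control normalized curvature, because inputs at which the gradient is much smaller than the Hessian are rare. This holds for every choice of weights and around every input. Table~\ref{tab:rates} summarizes the rates.

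\begin{table}[h]
\centering
\caption{Worst-case normalized curvature on $\R^d$ as $\eps\to0$, with the layer constants $B,\Gamma$ of \eqref{eq:class} and the noise level all equal to one. Here $\Lambda=\log(e+1/\eps)$ and $\delta$ is small and fixed. The entries $\Theta(\cdot)$ are uniform in depth, width and $d$.}
\label{tab:rates}
\medskip
\begin{tabular}{l|c|c}
\textbf{Statistic of $\C_f$} & \textbf{Layerwise Hessian bounds} \cite{entesari,wei} & \textbf{This paper}\\
\midrule
Maximum & $O(L/\eps)$ & $\Theta(1/\eps)$\\
Mean & $O(L/\eps)$ & $\Theta\big(\Lambda^2\sqrt{\min(d,\Lambda)}\big)$\\
$(1-\delta)$-quantile & $O(L/\eps)$ & $\Theta\big(\Lambda\sqrt{\min(d,\Lambda)}/\delta\big)$
\end{tabular}
\end{table}

The paper makes four contributions.
\begin{enumerate}
\item In \S\ref{sec:worst} we give a counterexample to \eqref{eq:old}, and a valid pointwise bound that is tight up to a factor of four.
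\item In \S\ref{sec:main} we state the main result, a data-free tail bound on normalized curvature that is polylogarithmic in $1/\eps$ and independent of width and depth.
\item In \S\ref{sec:lower} we show that softplus networks with one hidden layer attain this bound.
\item In \S\ref{sec:why} we deduce gradient stability and local linearity, with no assumption on the maximum of $\C_f$.
\end{enumerate}

\section{Related Work}

\textbf{Hessian Bounds for Neural Networks:}
\citet{singla} bound the spectral norm of the input Hessian recursively, and \citet{dombrowski} bound its Frobenius norm. \citet{entesari} and \citet{sharifi} give compositional bounds that use refined Lipschitz estimates. Row norms, which we also use, appear in \cite{entesari}. Third derivatives are treated by \citet{entesari26} and \citet{wei}. For spectrally normalized layers, the bounds of \cite{wei} on the second and third derivatives are respectively linear and quadratic in depth. These certificates can use finer information about a given set of weights than we do. However, they do not compare the Hessian with the gradient at the same point, and even the exact value of $\sup\|\nabla^2 f\|$ yields only $\C_f=O(1/\eps)$. Our Lemma~\ref{lem:deriv} adds up neuronwise quadratic inequalities across layers, a device familiar from Lipschitz certification \cite{fazlyab}.

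\textbf{Relative Anticoncentration:}
The closest results mathematically concern polynomials. \citet[Lemma 9]{kane} proved that a nonzero polynomial $p$ of degree $n$ satisfies $\Pr(|\langle\nabla p(Z),Y\rangle|\ge t|p(Z)|)=O(n^2/t)$ for independent standard Gaussians $Z,Y$, and remarked that $n^2$ can be lowered to $n\log n$. \citet{kelley} extended this to vector-valued polynomials and used it to control successive derivatives. We borrow Kane's rotation of $Z$ towards $Y$, and Kelley and Meka's passage to vector-valued maps and Frobenius norms. On the circle we use the classical weak-type argument for conjugate functions, associated with Kolmogorov and Loomis \cite{katznelson,loomis}, which exploits signs and is linear in $n$. Networks are not polynomials, and much of our work goes into finding their correct effective degree. The exponent $3/2$ comes from there.

\textbf{Gaussian Noise on Inputs:}
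Randomized smoothing \cite{cohen} and SmoothGrad \cite{smilkov} replace a model or its gradient by a Gaussian average. We leave the model unchanged. The noise only selects the point at which the model is examined, as in smoothed analysis \cite{spielman}.

\section{Bounding Normalized Curvature}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|W\|_{2\to\infty}$ for the largest row norm of $W$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Our upper bounds hold for the larger quantity
\[
\C^F_f(x)=\frac{\|\nabla^2 f(x)\|_F}{\|\nabla f(x)\|+\eps}\ \ge\ \C_f(x),
\]
and our lower bounds hold for $\C_f$.

\subsection{Describing a Network by Two Constants}

A network is a map $f=h_L:\R^d\to\R$ given by
\[
h_0=x,\qquad z_i=W_ih_{i-1}+b_i,\qquad h_i=\phi_i(z_i)\quad(1\le i\le L),
\]
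where $\phi_i$ acts coordinatewise and may differ between neurons. We call a smooth function $\phi:\R\to\R$ \emph{$\beta$-admissible} if
\begin{equation}\label{eq:adm}
|\phi'|\le1\qquad\text{and}\qquad|\phi^{(j)}|\le(j-1)!\,\beta^{j-1}\,(1-|\phi'|)\quad\text{for all }j\ge2.
\end{equation}
The identity is $0$-admissible. The centered-softplus $s_\beta(z)=\beta^{-1}\log((1+e^{\beta z})/2)$ of \cite{srinivas} and the ordinary softplus are $\beta$-admissible (Appendix~\ref{app:act}).

For $B,\Gamma>0$, let $\N_d(B,\Gamma)$ be the class of networks, of any depth and widths, whose activations in layer $i$ are $\beta_i$-admissible and which satisfy
\begin{equation}\label{eq:class}
\max_{i}\ \beta_i\,\|W_i\|_{2\to\infty}\prod_{j<i}\|W_j\|\le B,\qquad\qquad\prod_{i}\|W_i\|\le\Gamma.
\end{equation}
For softplus networks, \cite{srinivas} evaluates the right side of \eqref{eq:old} as $\sum_i n_i\beta_i\prod_{j\le i}\|W_j\|$. The constant $B$ drops the widths from this expression, keeps only the largest term, and replaces one spectral norm by a row norm. If all layers are spectrally normalized, we may take $\Gamma=1$ and $B=\max_i\beta_i$.

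Convolutions and inference-time batch normalization are affine, so they fit this description. Skip connections can be written with identity neurons, counting the maps that copy and add among the $W_i$. Appendix~\ref{app:act} covers the cross-entropy loss, and activations such as $\tanh$.

\subsection{Curvature at the Worst Input}\label{sec:worst}

\begin{proposition}\label{prop:worst}
Inequality \eqref{eq:old} is false for every $\eps<1/(8\sqrt2)$. Every $f\in\N_d(B,\Gamma)$ satisfies $\sup_x\C_f^F(x)\le B\Gamma/\eps$, and some $f\in\N_d(B,\Gamma)$ has $\C_f(0)=B\Gamma/(4\eps)$.
\end{proposition}

\begin{proof}
Let $f(x)=\frac{\Gamma}{\sqrt2}\big(s_\beta(x_1/\sqrt2)+s_\beta(-x_1/\sqrt2)\big)$ with $\beta=\sqrt2B$. Then $f\in\N_d(B,\Gamma)$, $\nabla f(0)=0$ and $\|\nabla^2f(0)\|=B\Gamma/4$. For $\Gamma=1$ all layers are $1$-Lipschitz, the linear layers have zero curvature, and the softplus layer has width two and curvature at most $\beta$. So \eqref{eq:old} would give $\beta/(4\sqrt2\eps)\le2\beta$, which fails in the stated range. The upper bound is the case $k=2$ of Lemma~\ref{lem:deriv} in the appendix.
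\end{proof}

The proof in \cite{srinivas} breaks at the step that bounds each layer's contribution to the Hessian by a multiple of $\|\nabla f\|$. In our example the two neurons cancel in the gradient and add in the Hessian. The damage is local, however: $\C_f(x)$ is at most about $1/|x_1|$ near the origin, so it exceeds $t$ only on a slab of width $O(1/t)$. We show next that this behavior is general.

\subsection{A Data-Free Bound at Most Inputs}\label{sec:main}

The mechanism is easiest to see in one variable. A periodic function that is close to a trigonometric polynomial of degree $n$ has a large relative derivative only on a small set. Let $\mu$ be the uniform probability measure on $[0,2\pi)$, and write $\widehat G(j)=\int G(\theta)e^{-\ii j\theta}d\mu(\theta)$.

\begin{lemma}\label{lem:circle}
Let $G:\R\to\R^D$ be smooth and $2\pi$-periodic, let $n\ge1$ be an integer, and put $\mathcal E_n=\sum_{|j|>n}(j/n)^2\|\widehat G(j)\|^2$. Then for all $t>0$,
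\[
\mu\big\{\|G'\|>t(\|G\|+\eps)\big\}\le\frac{4n}{t}+\frac{8\mathcal E_n}{\eps^2}.
\]
\end{lemma}

\begin{proof}
Let $p\not\equiv0$ be a real trigonometric polynomial of degree at most $n$. Factoring, and reflecting roots in the unit circle, gives $|p(\theta)|=c\prod_{l=1}^{2n}|1-\zeta_le^{\ii\theta}|$ with $|\zeta_l|\le1$. The function $H(z)=\frac12\sum_l\frac{1+\zeta_lz}{1-\zeta_lz}$ has positive real part in the unit disc, $H(0)=n$, and $\operatorname{Im}H(e^{\ii\theta})=p'(\theta)/p(\theta)$ away from the zeros of $p$. The rational function $H/(H+t)$ is bounded on the disc. Its real part is nonnegative, and is at least $1/2$ where $|H|\ge t$. The mean value property therefore gives $\mu\{|p'|>t|p|\}\le2n/t$. This also holds for $p\equiv0$.

Let $P$ be the degree-$n$ Fourier partial sum of $G$, and take $p=\langle\xi,P\rangle$ with $\xi$ standard Gaussian in $\R^D$. Where $\|P'\|>t\|P\|$, the centered jointly Gaussian variables $p'-tp$ and $p'+tp$ have positive covariance, so $|p'|>t|p|$ with probability at least $1/2$. By Fubini's theorem, $\mu\{\|P'\|>t\|P\|\}\le4n/t$.

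We may assume $t\ge n$. By Parseval's identity and Markov's inequality, $\|G-P\|\le\eps/2$ and $\|G'-P'\|\le n\eps/2$ outside a set of measure at most $8\mathcal E_n/\eps^2$. Outside that set, $\|G'\|>t(\|G\|+\eps)$ implies $\|P'\|>t\|P\|$.
\end{proof}

To use the lemma, we restrict $\nabla f$ to a random ellipse and find a degree $n$ that makes $\mathcal E_n$ negligible. The ellipse has length of order $\sqrt d$ and the network may be arbitrarily deep, so we need bounds on derivatives of all orders, in Frobenius norm, that do not accumulate over layers. These are proved in Appendix~\ref{app:upper}. For a noise level $\sigma>0$, they lead to the scale
\begin{equation}\label{eq:M}
M=\frac{\Lambda}{\sigma\log\big(1+\frac1{\sigma B\sqrt m}\big)},\qquad\text{where}\quad\Lambda=\log\Big(e+\frac\Gamma\eps\Big),\quad m=\min(d,\Lambda).
\end{equation}
Since $1/(1+\rho)\le\log(1+1/\rho)\le1/\rho$, we have
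\begin{equation}\label{eq:Msimple}
B\Lambda\sqrt m\ \le\ M\ \le\ B\Lambda\sqrt m+\Lambda/\sigma\ \le\ B\Lambda^{3/2}+\Lambda/\sigma.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f\in\N_d(B,\Gamma)$, $x\in\R^d$ and $\sigma,\eps>0$, and let $X=x+\sigma Z$ with $Z$ standard Gaussian. Then for all $t>0$,
\begin{equation}\label{eq:tail}
\Pr\Big(\sup_{\|u\|\le1/t}\C^F_f(X+u)>t\Big)\le\frac{CM}{t}.
\end{equation}
Moreover, $\E\,\C^F_f(X)\le CM\Lambda$.
\end{theorem}

The bound is uniform in $x$, so it also holds when $x$ is drawn from any data distribution, independently of $Z$. Mean curvature over the data is the statistic reported in the experiments of \cite{srinivas}, and the theorem controls it once noise is added to the data.

\subsection{A Matching Lower Bound}\label{sec:lower}

The scale $M$ is the right one whenever the noise level is neither polynomially large nor polynomially small in $\Gamma/\eps$.

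\begin{theorem}\label{thm:lower}
There are absolute constants $c,\Lambda_0>0$ with the following property. Suppose that $\Lambda\ge\Lambda_0$ and $|\log(B\sigma)|\le c\Lambda$. For every $d$ and $x\in\R^d$ there is a centered-softplus network $f\in\N_d(B,\Gamma)$ with one hidden layer such that $X=x+\sigma Z$ satisfies
\[
\Pr\big(\C_f(X)>t\big)\ge c\min(1,M/t)\qquad\text{for all }0<t\le B\sqrt{\Gamma/\eps},
\]
and $\E\,\C_f(X)\ge cM\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To see where the exponent $3/2$ comes from, take $B=\Gamma=\sigma=1$ and consider $\prod_{i\le m}\sin^2(\Omega x_i)$. Its frequencies have length $O(\Omega\sqrt m)$, and a network can reproduce it with amplitude $e^{-O(\Omega\sqrt m)}$. This stays above $\eps$ for $\Omega$ up to order $\Lambda/\sqrt m$. The gradient vanishes on about $m\Omega\asymp\Lambda\sqrt m$ hyperplanes through the bulk of the Gaussian, and each adds about $1/t$ to the tail. The product is typically of size $e^{-\Theta(m)}$, so only $O(\Lambda)$ coordinates can be used.

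\section{What Does the Bound Guarantee?}\label{sec:why}

The robustness guarantees of \cite{srinivas} assume a bound on the maximum of $\C_f$. By Proposition~\ref{prop:worst}, layer norms supply such a bound only at scale $1/\eps$, which limits the guarantees to perturbations of size $O(\eps)$. Theorem~\ref{thm:main} covers a whole ball, and so gives guarantees at the much larger scale $1/M$.

\begin{proposition}\label{prop:robust}
In the setting of Theorem~\ref{thm:main}, let $\delta\in(0,1)$ and $R=\delta/(CM)$. With probability at least $1-\delta$, every $u$ with $\|u\|\le R$ satisfies
\[
\frac{\|\nabla f(X+u)-\nabla f(X)\|}{\|\nabla f(X)\|+\eps}\le\frac{\|u\|}{2R},
\qquad
\frac{|f(X+u)-f(X)-\langle\nabla f(X),u\rangle|}{\|\nabla f(X)\|+\eps}\le\frac{\|u\|^2}{4R}.
\]
\end{proposition}

The proof is at the end of Appendix~\ref{app:upper}. The perturbation $u$ may be chosen by an adversary who sees both $f$ and $X$. The first inequality limits the manipulation of gradient explanations. The second gives $|f(X+u)-f(X)|\le\frac54\|u\|(\|\nabla f(X)\|+\eps)$, so within radius $R$ a small gradient does certify a small change in $f$.

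Both inequalities also apply to the ratios without $\eps$. Choose $\eps>0$ with $\Pr(\|\nabla f(X)\|<\eps)\le\delta$. Then with probability at least $1-2\delta$ they hold with denominator $\|\nabla f(X)\|$ and right sides doubled. Small gradients affect the radius only through $\Lambda$.

\section{Discussion}

The principle behind LCNNs, that layerwise control yields low normalized curvature, fails at the worst input and holds at most inputs. In the latter form it carries no penalty for width or depth, and Theorems~\ref{thm:main} and~\ref{thm:lower} give its exact order.

The results have three limitations. First, the probability refers to added Gaussian noise; some randomness in the input is necessary by Proposition~\ref{prop:worst}, but we do not treat other distributions. Second, the absolute constants are not optimized, and we make no claim about numerical certificates for trained models. Third, optimality refers to the class \eqref{eq:class}. Our extremal networks are wide, with short rows and a large $\beta$. We do not know whether the exponent $3/2$ can be lowered for softplus networks if $B$ is defined with spectral norms in place of row norms.

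\begin{thebibliography}{99}

\bibitem[Ghorbani et~al.(2019)]{ghorbani}
A.~Ghorbani, A.~Abid, and J.~Zou. Interpretation of neural networks is fragile. \emph{AAAI}, 2019.

\bibitem[Srinivas et~al.(2022)]{srinivas}
S.~Srinivas, K.~Matoba, H.~Lakkaraju, and F.~Fleuret. Efficient training of low-curvature neural networks. \emph{NeurIPS}, 2022. arXiv:2206.07144.

\bibitem[Entesari et~al.(2024)]{entesari}
T.~Entesari, S.~Sharifi, and M.~Fazlyab. Compositional curvature bounds for deep neural networks. \emph{ICML}, 2024. arXiv:2406.05119.

\bibitem[Wei et~al.(2026)]{wei}
S.~Wei, P.~Krishnamurthy, and F.~Khorrami. Learning robust control Lyapunov functions through Lipschitz neural networks. arXiv:2607.03713, 2026.

\bibitem[Singla and Feizi(2020)]{singla}
S.~Singla and S.~Feizi. Second-order provable defenses against adversarial attacks. \emph{ICML}, 2020.

\bibitem[Dombrowski et~al.(2022)]{dombrowski}
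A.-K. Dombrowski, C.~J. Anders, K.-R. M\"uller, and P.~Kessel. Towards robust explanations for deep neural networks. \emph{Pattern Recognition}, 121, 2022.

\bibitem[Sharifi and Fazlyab(2024)]{sharifi}
S.~Sharifi and M.~Fazlyab. Provable bounds on the Hessian of neural networks: Derivative-preserving reachability analysis. arXiv:2406.04476, 2024.

\bibitem[Entesari and Fazlyab(2026)]{entesari26}
T.~Entesari and M.~Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.

\bibitem[Fazlyab et~al.(2019)]{fazlyab}
M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. \emph{NeurIPS}, 2019.

\bibitem[Kane(2013)]{kane}
D.~M. Kane. The correct exponent for the Gotsman--Linial conjecture. \emph{CCC}, 2013. arXiv:1210.1283.

\bibitem[Kelley and Meka(2021)]{kelley}
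Z.~Kelley and R.~Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134, 2021.

\bibitem[Katznelson(2004)]{katznelson}
Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}, Chapter III. Cambridge University Press, third edition, 2004.

\bibitem[Loomis(1946)]{loomis}
L.~H. Loomis. A note on the Hilbert transform. \emph{Bull. Amer. Math. Soc.}, 52, 1946.

\bibitem[Cohen et~al.(2019)]{cohen}
J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.

\bibitem[Smilkov et~al.(2017)]{smilkov}
D.~Smilkov, N.~Thorat, B.~Kim, F.~Vi\'egas, and M.~Wattenberg. SmoothGrad: Removing noise by adding noise. arXiv:1706.03825, 2017.

\bibitem[Spielman and Teng(2004)]{spielman}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.

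\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}, Chapter 11. Cambridge University Press, 2014.

\bibitem[Rivlin(1990)]{rivlin}
T.~J. Rivlin. \emph{Chebyshev Polynomials}. Wiley, second edition, 1990.

\bibitem[Barron(1993)]{barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39(3), 1993.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:upper}

After fixing a normalization, we bound all derivatives of a network (\S\ref{app:deriv}) and prove a tail bound at a single point for any map with such derivatives (\S\ref{app:gauss}). We pass from a point to a ball in \S\ref{app:assemble}.

\subsection{Normalization}\label{app:norm}

If $\phi$ is $\beta$-admissible and $a>0$, then $z\mapsto\phi(az)/a$ is $a\beta$-admissible. Hence $f\in\N_d(B,\Gamma)$ if and only if $x\mapsto(B/\Gamma)f(x/B)$ belongs to $\N_d(1,1)$. This substitution replaces $(\sigma,\eps,t,M)$ by $(B\sigma,\eps/\Gamma,t/B,M/B)$ and preserves all our statements. In Appendices~\ref{app:upper} and~\ref{app:lower} we therefore take $B=\Gamma=1$, so that $M\ge1$ and $\eps\ge e^{-\Lambda}$. Put
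\[
\rho=\sigma\sqrt m,\qquad\ell=\log(1+1/\rho),\qquad\lambda=\log(e+1/\rho).
\]
Treating $\rho\le1$ and $\rho\ge1$ separately shows that $\lambda\asymp(1+\rho)\ell$. Thus
\begin{equation}\label{eq:sigmaM}
\sigma M=\Lambda/\ell\asymp(1+\rho)\Lambda/\lambda.
\end{equation}

\subsection{Derivatives of all orders}\label{app:deriv}

By \eqref{eq:adm}, a neuron can create higher derivatives only to the extent that it damps the derivatives it receives. This makes the sum over layers telescope.

\begin{lemma}\label{lem:deriv}
Every $f\in\N_d(B,\Gamma)$ satisfies $\|\nabla^kf(x)\|_F\le\Gamma\,k!\,(4B)^{k-1}$ for all $x$ and $k\ge1$. For $k=2$ we have the better bound $\|\nabla^2f(x)\|_F\le B\Gamma$.
\end{lemma}

\begin{proof}
Take $B=\Gamma=1$. If some $W_i$ vanishes, $f$ is constant. Otherwise divide $z_i$ and $h_i$ by $\prod_{j\le i}\|W_j\|$. We may thus assume that $\|W_i\|\le1$ for all $i$, and that each neuron $\nu$ has a weight row $w_\nu$ and a $\beta_\nu$-admissible activation with $\beta_\nu\|w_\nu\|\le1$.

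Fix $x$ and write $F^{[k]}=\nabla^kF(x)/k!$. Let $z_\nu$ and $h_\nu$ be the pre-activation and output of neuron $\nu$. Let $a_\nu$ be the slope of its activation at $z_\nu(x)$, and put $\delta_\nu=1-|a_\nu|$. Composing Taylor expansions and using \eqref{eq:adm} gives
\begin{equation}\label{eq:chain}
h_\nu^{[k]}=a_\nu z_\nu^{[k]}+\delta_\nu Q_{\nu,k},\qquad
Q_{\nu,k}=\sum_{j=2}^kc_{\nu,j}\sum_{k_1+\dots+k_j=k}\operatorname{Sym}\big(z_\nu^{[k_1]}\otimes\dots\otimes z_\nu^{[k_j]}\big),
\end{equation}
where all $k_l\ge1$ and $|c_{\nu,j}|\le\beta_\nu^{j-1}/j$. Define
\[
y_1=1,\qquad y_k=\sum_{j=2}^k\frac1j\sum_{k_1+\dots+k_j=k}y_{k_1}\cdots y_{k_j}\quad(k\ge2).
\]
We claim that for every tensor $A$ of order $k$ and every $0\le i\le L$,
\begin{equation}\label{eq:claim}
E_i:=\sum_{\nu\in\text{layer }i}\langle h_\nu^{[k]},A\rangle^2\le y_k^2\|A\|_F^2,
\qquad
\sum_{\nu}\delta_\nu\langle z_\nu^{[k]},A\rangle^2\le y_k^2\|A\|_F^2.
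\end{equation}
Here layer $0$ consists of the input coordinates, and the second sum runs over all neurons of layers $1,\dots,L$. By Cauchy--Schwarz, the first inequality implies
\begin{equation}\label{eq:single}
\beta_\nu\|z_\nu^{[k]}\|_F\le\beta_\nu\|w_\nu\|\,y_k\le y_k.
\end{equation}

We prove \eqref{eq:claim} by induction on $k$. Symmetrizing $A$ preserves the left sides and does not increase $\|A\|_F$, so let $A$ be symmetric. Put $v_\nu=\langle z_\nu^{[k]},A\rangle$ and $q_\nu=\langle Q_{\nu,k},A\rangle$. Convexity of the square gives $(a_\nu v_\nu+\delta_\nu q_\nu)^2\le(1-\delta_\nu)v_\nu^2+\delta_\nu q_\nu^2$. Also $\sum_{\nu\in\text{layer }i}v_\nu^2\le E_{i-1}$, because $\|W_i\|\le1$. Therefore
\[
E_i+\sum_{\nu\in\text{layer }i}\delta_\nu v_\nu^2\le E_{i-1}+\sum_{\nu\in\text{layer }i}\delta_\nu q_\nu^2.
\]
Summing over layers shows that both left sides of \eqref{eq:claim} are at most $E_0+\sum_\nu\delta_\nu q_\nu^2$. For $k=1$ we have $E_0=\|A\|_F^2$ and $q_\nu=0$, which proves the claim.

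For $k\ge2$ we have $E_0=0$. Consider one term of $Q_{\nu,k}$, and let $A_J$ be the slices of $A$ of order $k_1$ obtained by fixing its last $k-k_1$ indices. All $k_l$ are smaller than $k$. Apply Cauchy--Schwarz and \eqref{eq:single} to the last $j-1$ factors, and then the second inequality of \eqref{eq:claim} to each slice:
\begin{align*}
\sum_\nu\delta_\nu\beta_\nu^{2(j-1)}\big\langle z_\nu^{[k_1]}\otimes\dots\otimes z_\nu^{[k_j]},A\big\rangle^2
&\le(y_{k_2}\cdots y_{k_j})^2\sum_J\sum_\nu\delta_\nu\langle z_\nu^{[k_1]},A_J\rangle^2\\
&\le(y_{k_1}\cdots y_{k_j})^2\|A\|_F^2.
\end{align*}
Minkowski's inequality now gives $(\sum_\nu\delta_\nu q_\nu^2)^{1/2}\le y_k\|A\|_F$, completing the induction.

Taking $i=L$ yields $\|\nabla^kf\|_F\le k!\,y_k$, and $y_2=1/2$. The partial sums $Y_K=\sum_{k\le K}y_k4^{-k}$ satisfy $Y_1=1/4$. If $Y_K\le1/2$, then
\[
Y_{K+1}\le\tfrac14+\sum_{j\ge2}Y_K^j/j\le\tfrac14+\log2-\tfrac12<\tfrac12.
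\]
Hence $y_k4^{-k}\le1/4$ for all $k$.
\end{proof}

\subsection{A tail bound at one point}\label{app:gauss}

\begin{lemma}\label{lem:gauss}
Let $g:\R^d\to\R^D$ be smooth, with $\|\nabla^kg\|_F\le2\,k!\,16^k$ everywhere for all $k\ge0$. Let $M$ be given by \eqref{eq:M} with $B=\Gamma=1$. Then for all $t>0$,
\[
\Pr\big(\|\nabla g(X)\|_F>t(\|g(X)\|+\eps)\big)\lesssim M/t.
\]
\end{lemma}

\begin{proof}
The event is empty when $t\ge32/\eps$, so assume $t<32/\eps$. Suppose first that $\ell\ge\Lambda$. Since $(e^\ell-1)/\ell$ increases with $\ell$,
\[
M=\sqrt m\,\Lambda\,(e^\ell-1)/\ell\ge e^\Lambda-1\ge1/\eps,
\]
and the bound is trivial. So assume also that $\ell<\Lambda$, which means $\sigma M>1$.

Let $Y$ be an independent copy of $Z$, and put
\[
G(\theta)=g\big(x+\sigma(Z\cos\theta+Y\sin\theta)\big).
\]
By rotation invariance, $(G(\theta),G'(\theta))$ has the law of $(g(X),\sigma\nabla g(X)Y)$ for every $\theta$. For a fixed matrix $A$ we have $\E\|AY\|^4\le3\|A\|_F^4$, so the Paley--Zygmund inequality gives $\Pr(\|AY\|\ge\|A\|_F/2)\ge3/16$. By Lemma~\ref{lem:circle}, the probability to be bounded is therefore at most
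\[
\frac{16}3\,\E\,\mu\Big\{\|G'\|>\frac{\sigma t}2(\|G\|+\eps)\Big\}\lesssim\frac{\E n}{\sigma t}+\frac{\E\,\mathcal E_n}{\eps^2},
\]
for any integer $n\ge1$, which may depend on $(Z,Y)$. Since $e^{-3\Lambda}/\eps^2\le\eps\le32M/t$, it suffices to find $n$ with
\begin{equation}\label{eq:goal}
\E n\lesssim\sigma M\qquad\text{and}\qquad\E\,\mathcal E_n\lesssim e^{-3\Lambda}.
\end{equation}

\emph{Case $d\le\Lambda$.} The Taylor series of $g$ at real points extend it holomorphically to the tube $\|\operatorname{Im}z\|<1/16$, with $\|g(z)\|\le4$ for $\|\operatorname{Im}z\|\le1/32$. Put
\[
R=(\|Z\|^2+\|Y\|^2)^{1/2},\qquad\tau=\log\Big(1+\frac1{32\sigma R}\Big),\qquad n=\lceil2\Lambda/\tau\rceil.
\]
For $|\operatorname{Im}\theta|\le\tau$, the imaginary part of $\sigma(Z\cos\theta+Y\sin\theta)$ has norm at most $\sigma R\sinh\tau\le1/32$. Parseval's identity on the lines $\operatorname{Im}\theta=\pm\tau$ gives $\sum_je^{2\tau|j|}\|\widehat G(j)\|^2\le32$. The function $j^2e^{-2\tau j}$ decreases for $j\ge n$, so $\mathcal E_n\le32e^{-2\tau n}\le32e^{-4\Lambda}$. Concavity of the logarithm gives $\tau\ge\ell/(1+32R/\sqrt d)$, and $\E R\le\sqrt{2d}$. Hence $\E n\lesssim1+\Lambda/\ell\lesssim\sigma M$.

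\emph{Case $d>\Lambda$.} Let $w_q$ be the squared $L^2$ norm of the degree-$q$ Hermite component of $z\mapsto g(x+\sigma z)$. We use the standard identities \cite{odonnell}
\[
\E\langle G(\theta),G(\theta')\rangle=\sum_qw_q\cos^q(\theta-\theta'),\qquad
\sum_qw_q\,q(q-1)\cdots(q-k+1)=\sigma^{2k}\,\E\|\nabla^kg(X)\|_F^2.
\]
Write $\cos^q\theta=\sum_{j\in\mathbb Z}\pi_{q,j}e^{\ii j\theta}$, where $\pi_{q,j}=\pi_{q,-j}\ge0$. The first identity gives $\E\|\widehat G(j)\|^2=\sum_qw_q\pi_{q,j}$. In terms of Chebyshev polynomials, $v^q=\sum_j\pi_{q,j}T_{|j|}(v)$. Differentiate this $k$ times at $v=1$, using $T_j^{(k)}(1)=\prod_{l=0}^{k-1}\frac{j^2-l^2}{2l+1}$ \cite{rivlin}, and sum against $w_q$. All terms are nonnegative, and we obtain
\begin{equation}\label{eq:identity}
\sum_{j\in\mathbb Z}\E\|\widehat G(j)\|^2\prod_{l=0}^{k-1}(j^2-l^2)=(2k-1)!!\;\sigma^{2k}\,\E\|\nabla^kg(X)\|_F^2.
\end{equation}
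Since $(2k-1)!!\le k^k$ and $k!\le k^k$, the right side is at most $4k^{3k}(16\sigma)^{2k}$. For $|j|>n\ge2k$, the product on the left is at least $(j/2)^{2k}\ge(j/n)^2(n/2)^{2k}$. Thus for deterministic $n\ge2k\ge2$,
\[
\E\,\mathcal E_n\le4\big(32\sigma k^{3/2}/n\big)^{2k}.
\]
Choose $k=\lceil2\Lambda/\lambda\rceil$ and $n=\lceil64k(1+e\rho)\rceil$. As $1\le\lambda\le\ell+1\le2\Lambda$, we have $k\le4\Lambda/\lambda\le4\Lambda$. Here $\rho=\sigma\sqrt\Lambda$, so $\sigma\sqrt k\le2\rho$ and
\[
32\sigma k^{3/2}/n\le\rho/(1+e\rho)=e^{-\lambda}.
\]
Hence $\E\,\mathcal E_n\le4e^{-4\Lambda}$. Finally, $n\lesssim(1+\rho)\Lambda/\lambda\asymp\sigma M$ by \eqref{eq:sigmaM}. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Assembling the bound}\label{app:assemble}

Lemma~\ref{lem:gauss} does not depend on the target dimension $D$. We can therefore apply it to all Taylor coefficients of the gradient at once, which avoids a union bound over their orders.

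Since $M\ge1$, we may assume $t\ge32$. Let $g=\nabla f$ and $r=2/t\le1/16$. Lemma~\ref{lem:deriv} gives $\|\nabla^kg\|_F\le(k+1)!\,4^k\le k!\,8^k$. For $K\ge1$, let $g_K$ be the concatenation of the tensors $r^k\nabla^kg/k!$ for $0\le k\le K$. Then
\[
\|\nabla^jg_K\|_F\le\sum_{k\ge0}\frac{r^k}{k!}(j+k)!\,8^{j+k}=\frac{j!\,8^j}{(1-8r)^{j+1}}\le2\,j!\,16^j,
\]
so Lemma~\ref{lem:gauss} applies to $g_K$. Put $a_k=r^k\|\nabla^kg(X)\|_F/k!$ and $S_K=(\sum_{k=1}^Kk^2a_k^2)^{1/2}$. We have
\[
r\|\nabla g_K(X)\|_F=S_{K+1}\ge S_K,\qquad\|g_K(X)\|\le a_0+S_K.
\]
Use the lemma with threshold $t/6=1/(3r)$. Outside an event of probability $O(M/t)$ we get $S_K\le\frac13(a_0+S_K+\eps)$, that is, $S_K\le\frac12(a_0+\eps)$. The events $\{S_K>\frac12(a_0+\eps)\}$ increase with $K$. Hence $S_\infty\le\frac12(a_0+\eps)$ with probability $1-O(M/t)$.

On this event, let $\|u\|\le1/t=r/2$. The Taylor series of $\nabla g$ at $X$ converges to $\nabla g$ on the open ball of radius $1/8$, so
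\begin{equation}\label{eq:ball}
\|\nabla^2f(X+u)\|_F\le\frac1r\sum_{k\ge1}ka_k2^{1-k}\le\frac{2S_\infty}r\le\frac t2\big(\|\nabla f(X)\|+\eps\big).
\end{equation}
Integrating along the segment from $X$ to $X+u$ gives $\|\nabla f(X+u)\|+\eps\ge\frac12(\|\nabla f(X)\|+\eps)$. Together with \eqref{eq:ball}, this yields $\C_f^F(X+u)\le t$ and proves \eqref{eq:tail}.

For the mean, recall that $\C_f^F\le1/\eps\le Me^\Lambda$. Therefore
\[
\E\,\C_f^F(X)\le M+\int_M^{Me^\Lambda}\Pr\big(\C_f^F(X)>t\big)\,dt\lesssim M\Lambda.
\]
This completes the proof of Theorem~\ref{thm:main}. Proposition~\ref{prop:robust} follows by taking $t=CM/\delta$ in \eqref{eq:ball} and integrating once, respectively twice, along the segment.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We keep the normalization of \S\ref{app:norm}, and take $x=0$ by shifting the biases. We construct a trigonometric polynomial with large curvature and then realize a multiple of it as a network.

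\subsection{The target function}

Let $\kappa\in(0,1)$ be a small absolute constant. The constants $c_0,C_0$ below do not depend on $\kappa$. We choose $\kappa$ first, then $c\le\kappa/2$ small, and then $\Lambda_0$ large. By hypothesis $\lambda\le c\Lambda+2\le\kappa\Lambda$. Define
\[
k=\lfloor\kappa\Lambda/\lambda\rfloor\ge1,\qquad r=\min(d,k),\qquad\omega=\sqrt m,\qquad\eta=\tfrac12\min(1,\rho).
\]
Let $p$ be the largest odd integer not exceeding $k/r$, and let $\Omega=p\omega/\eta\ge2$. Then $k/3\le pr\le k$, and \eqref{eq:sigmaM} gives
\begin{equation}\label{eq:rOmega}
r\Omega\asymp k\max(1,\rho)/\sigma\asymp\kappa M.
\end{equation}
The target is
\[
F(x)=\prod_{i=1}^rq(x_i)^2,\qquad q(y)=T_p\big(\sin(\omega y)/\eta\big).
\]
All functions below depend only on the first $r$ coordinates, so we work in $\R^r$.

\subsection{Inputs near a zero of one factor}

Let $\varphi_\rho$ be the density of $N(0,\rho^2)$. The variable $V_i=\sin(\omega X_i)/\eta$ has density
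\[
\frac{\eta}{\sqrt{1-\eta^2v^2}}\sum_{j\in\mathbb Z}\varphi_\rho\big(j\pi+\arcsin(\eta v)\big)\asymp1\qquad\text{for }|v|\le1.
\]
Indeed, the sum is at most $\varphi_\rho(0)+1/\pi\lesssim1/\eta$, and its terms with $|j|\le\rho$ contribute $\gtrsim1/\eta$.

We have $|T_p|>1$ outside $[-1,1]$, and $|T_p(\sin\vartheta)|=|\sin p\vartheta|$ because $p$ is odd. Hence there is an absolute constant $C_0\ge1$ with
\begin{equation}\label{eq:small}
\Pr(|q(X_i)|\le u)\le C_0u\qquad(0<u\le1).
\end{equation}
For $0<u\le1/(24C_0r)$, consider the event $E_i=\{|V_i|\le1/2,\ u/2\le|q(X_i)|\le u\}$. The interval $[0,p\pi/6]$ contains at least $p/6$ intervals $[j\pi,j\pi+\pi/6]$. In each of them, $|\sin|$ lies in $[u/2,u]$ on a set of length at least $u/2$. So $\pi_u:=\Pr(E_i)$ satisfies $c_0u\le\pi_u\le C_0u$ for an absolute $c_0>0$.

By \eqref{eq:small}, $\E\log_+(1/|q(X_j)|)\le C_0$. By Markov's inequality and independence, the event
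\[
A_i=E_i\cap\Big\{\prod_{j\ne i}|q(X_j)|\ge e^{-2C_0r}\Big\}
\]
has probability at least $\pi_u/2$. Also $\Pr(A_i\cap A_j)\le\pi_u^2$ for $i\ne j$. Bonferroni's inequality gives
\begin{equation}\label{eq:union}
\Pr\Big(\bigcup_iA_i\Big)\ge\frac{r\pi_u}2-\frac{r^2\pi_u^2}2\ge\frac{c_0ru}4.
\end{equation}

Now fix a point of $A_i$, and evaluate $q,q',q''$ at its $i$th coordinate. The identities
\[
(1-v^2)T_p'^2=p^2(1-T_p^2),\qquad(1-v^2)T_p''=vT_p'-p^2T_p
\]
give $\frac{\sqrt3}2p\le|T_p'|\le\frac2{\sqrt3}p$ and $|T_p''|\le2p^2$ at $v=V_i$. Since $|\sin(\omega X_i)|\le1/4$, it follows that $|q'|\ge\Omega/2$ and $|q''|\le3\Omega^2$. Thus $|qq''|/q'^2\le12u\le1/2$. Direct differentiation gives
\[
\partial_i\partial_jF=\frac{2q'}q\,\partial_jF\quad(j\ne i),\qquad
\partial_i^2F=\frac{q'}q\Big(1+\frac{qq''}{q'^2}\Big)\partial_iF.
\]
Using the $i$th column of the Hessian and the $i$th entry of the gradient, we conclude that on $A_i$,
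\begin{equation}\label{eq:onA}
\|\nabla^2F\|\ge\frac\Omega{4u}\|\nabla F\|,\qquad\|\nabla F\|\ge\frac{u\Omega}2e^{-4C_0r}.
\end{equation}

\subsection{Realizing the target as a network}

Let $\alpha=e^{-\Lambda/8}$ and $\mathcal D=\{x\in\R^r:\|x\|\le\sigma\Lambda\}$. We construct $f\in\N_d(1,1)$ with
\begin{equation}\label{eq:approx}
\|\nabla f-\alpha\nabla F\|\le\eps\quad\text{and}\quad\|\nabla^2f-\alpha\nabla^2F\|\le\eps\qquad\text{on }\mathcal D.
\end{equation}
The method, a Fourier representation followed by sampling, is that of \citet{barron}.

The recurrence $T_{j+1}=2vT_j-T_{j-1}$ shows that the Fourier coefficients of $q$ have absolute sum at most $(3/\eta)^p$. Since $F$ is real and even, it is a finite sum $F=\sum_\xi c_\xi\cos\langle\xi,x\rangle$ with
\[
\sum_\xi|c_\xi|\le(3/\eta)^{2pr}\le(6e^\lambda)^{2k}\le e^{6\kappa\Lambda},\qquad
\|\xi\|\le2p\omega\sqrt r\le2k\sqrt{m/r}\le2\sqrt\kappa\,\Lambda.
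\]
The last inequality uses $m\le r$ when $r=d$, and $km\le\kappa\Lambda^2$ when $r=k$.

The function $s_1''$ is the logistic density. It satisfies $s_1''(y)\le e^{-|y|}$, and its characteristic function at $a>0$ is $1/K_a$, where $K_a=\sinh(\pi a)/(\pi a)\le e^{\pi a}$. Let $U$ be the least multiple of $\pi/a$ that exceeds $(\sigma+2)\Lambda$, and define
\[
\Psi_a(y)=-K_aa^2\int_{-U}^Us_1(y-b)\cos(ab)\,db.
\]
Differentiating, and integrating by parts with $\sin(aU)=0$, gives
\[
\Psi_a'(y)=-K_aa\int_{-U}^Us_1''(y-b)\sin(ab)\,db,\qquad
\Psi_a''(y)=-K_aa^2\int_{-U}^Us_1''(y-b)\cos(ab)\,db.
\]
With the integrals taken over $\R$, these are exactly the first two derivatives of $\cos(ay)$. For $|y|\le\sigma\Lambda$, truncation changes each by at most $2K_a(a+a^2)e^{-2\Lambda}$.

Put $\widetilde f(x)=\alpha\sum_{\xi\ne0}c_\xi\Psi_{\|\xi\|}(\langle\xi,x\rangle/\|\xi\|)$. It has the form $\int s_1(\langle w,x\rangle-b)\,d\nu(w,b)$, where $\nu$ is a compactly supported signed measure and $\|w\|=1$. Each $\Psi_a$ has mass at most $2K_aa^2U\le2K_a(a^2(\sigma+2)\Lambda+\pi a)$, and $\sigma\le e^{c\Lambda}$. So the total variation of $\nu$ is at most
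\[
O(\Lambda^3)\exp\big((6\kappa+2\pi\sqrt\kappa+c-\tfrac18)\Lambda\big)\le1,
\]
by our choice of constants. The same estimate shows that the first two derivatives of $\widetilde f-\alpha F$ have norm at most $e^{-2\Lambda}\le\eps/2$ on $\mathcal D$.

Sample neurons from the normalized measure $|\nu|$. By the uniform law of large numbers on the compact set $\mathcal D$, some average
\[
f(x)=\frac1N\sum_{l=1}^N\gamma_l\,s_1(\langle w_l,x\rangle-b_l)=\sum_{l=1}^N\frac{\gamma_l}{\sqrt N}\,s_{\sqrt N}\Big(\frac{\langle w_l,x\rangle-b_l}{\sqrt N}\Big),\qquad|\gamma_l|\le1,\ \|w_l\|=1,
\]
has its first two derivatives within $\eps/2$ of those of $\widetilde f$ on $\mathcal D$. In the second form, $\|W_1\|\le\|W_1\|_F=1$, $\|W_2\|\le1$ and $\beta_1\|W_1\|_{2\to\infty}=1$. Thus $f\in\N_d(1,1)$, and \eqref{eq:approx} holds.

\subsection{The tail and the mean}

Let $t_0=C_0r\Omega\ge1$. With $\kappa$ fixed, \eqref{eq:rOmega} gives $t_0\asymp M$. By \eqref{eq:Msimple} and $1/\sigma\le e^{c\Lambda}$, both $t_0$ and $M$ are at most $e^{\Lambda/4}$. For $t_0\le t\le e^{\Lambda/2}$, set $u=\Omega/(24t)\le1/(24C_0r)$. We may assume $4C_0\kappa\le1/8$. On $\bigcup_iA_i$, inequality \eqref{eq:onA} then gives $\|\nabla^2F\|\ge6t\|\nabla F\|$ and
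\[
\alpha\|\nabla F\|\ge\frac{\Omega^2}{48t}e^{-\Lambda/4}\ge\frac{e^{-3\Lambda/4}}{12}\ge2\eps,
\]
because $\eps\le2e^{-\Lambda}$ for large $\Lambda$. If also $X\in\mathcal D$, then \eqref{eq:approx} yields
\[
\C_f(X)\ge\frac{6t\alpha\|\nabla F\|-\eps}{\alpha\|\nabla F\|+2\eps}\ge3t-1>t.
\]
Markov's inequality for $e^{\|Z\|^2/4}$ in $\R^r$ gives $\Pr(X\notin\mathcal D)\le2^{r/2}e^{-\Lambda^2/4}\le e^{-\Lambda}$. By \eqref{eq:union},
\[
\Pr(\C_f(X)>t)\ge\frac{c_0r\Omega}{96t}-e^{-\Lambda}\gtrsim\frac Mt\qquad(t_0\le t\le e^{\Lambda/2}).
\]
For $t<t_0$ the probability is $\gtrsim1$ by monotonicity. Since $\eps^{-1/2}\le e^{\Lambda/2}$, this is the asserted tail bound. Integrating it over $[e^{\Lambda/4},e^{\Lambda/2}]$ gives $\E\,\C_f(X)\gtrsim M\Lambda$.\qed

\section{Activations and the Loss Layer}\label{app:act}

\paragraph{Softplus.}
Let $y=s_1'\in(0,1)$, so that $s_1''=y(1-y)$. The derivative of $y^a(1-y)^b$ is $ay^a(1-y)^{b+1}-by^{a+1}(1-y)^b$. By induction, for $j\ge2$ the function $s_1^{(j)}$ is a combination of such monomials with $a,b\ge1$ and $a+b=j$, whose coefficients have absolute sum at most $(j-1)!$. After rescaling,
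\begin{equation}\label{eq:softplus}
|s_\beta^{(j)}|\le(j-1)!\,\beta^{j-1}s_\beta'(1-s_\beta')\qquad(j\ge2),
\end{equation}
which implies \eqref{eq:adm}. The ordinary softplus differs from $s_\beta$ by a constant.

\paragraph{Cross-entropy.}
Suppose that a network producing logits $o_1,\dots,o_K$ satisfies \eqref{eq:class}. Then its cross-entropy loss for a fixed label $y$ belongs to $\N_d(\max(B,\sqrt2\Gamma),\sqrt2\Gamma)$, for every $K\ge2$.

To see this, let $\chi(v)=\sqrt2\log(2\cosh(v/\sqrt2))$. Since $\chi'=2s_{\sqrt2}'-1$, inequality \eqref{eq:softplus} shows that $\chi$ is $\sqrt2$-admissible. The identity
\[
\log(e^a+e^b)=\frac1{\sqrt2}\Big(\frac{a+b}{\sqrt2}+\chi\Big(\frac{a-b}{\sqrt2}\Big)\Big)
\]
merges two logits using linear maps of norm one, while identity neurons carry the other logits. Repeating it computes $A=\log\sum_{j\ne y}e^{o_j}$, and the added depth costs nothing in \eqref{eq:class}. The loss $\log(1+e^{A-o_y})$ is one more softplus neuron, with $\beta=1$ and a weight row of norm $\sqrt2$.

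\paragraph{Other analytic activations.}
Suppose that the activations in layer $i$ satisfy only $|\phi'|\le1$ and $|\phi^{(j)}|\le(j-1)!\,\beta_i^{j-1}$ for $j\ge2$. By Cauchy's estimates, this holds for $\tanh$ and the logistic function with an absolute $\beta_i$. Let $B_i$ be the $i$th term in the maximum in \eqref{eq:class}, let $S=\sum_iB_i>0$, and put $\delta_i=B_i/S$. For $\delta_i>0$, the function $\phi/(1+\delta_i)$ is $(\beta_i/\delta_i)$-admissible, because its slope is at most $1/(1+\delta_i)$ in absolute value. Restore the factor $1+\delta_i$ by a linear layer. As $\prod_i(1+\delta_i)\le e$, the network belongs to $\N_d(eS,e\Gamma)$. Theorem~\ref{thm:main} thus applies with a sum over layers in place of the maximum, still with no width factors.

\end{document}
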